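\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\renewcommand{\theLemma}{A.\arabic{Lemma}}

\newcommand{\dd}{{\rm d}}
\newcommand{\KS}{{\rm KS}}
\DeclareMathOperator{\E}{E}

\begin{document}

\title{\bf A short proof of consistency for partial least squares in function-on-function regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partial least squares fits a function-on-function regression within a Krylov subspace.
We give a short proof of the consistency theorem of Zhou (2020) for this estimator.
The hypotheses of that theorem turn out to force the number of components to be $o(\ln n)$.
Factors exponential in this number are therefore negligible,
and one subtraction of the normal equations handles both the $L_2$ and the supremum metric.
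No expansion of an inverse matrix is needed, and no division into cases.
The uniform statement requires the noise to have bounded paths,
a condition left implicit in the original; we show that it is necessary.
\end{abstract}

\section{Introduction}\label{sec:intro}

In many studies the predictor and the response are both curves.
Knee angle over a gait cycle may be regressed on hip angle,
or the anisotropy profile of one brain tract on that of another.
The function-on-function regression \citep[FoFR,][]{RamsayDalzell1991} describes such pairs by
$$
	Y(t)=\mu_Y(t)+\int_{\mathbb I_X}\{X(s)-\mu_X(s)\}\beta^*(s,t)\dd s+\varepsilon(t),
$$
with unknown $\beta^*\in L_2(\mathbb I_X\times\mathbb I_Y)$.
We work in the setting of \citet{Zhou2020}.
The $L_2$-processes $X$ and $Y$ live on compact intervals $\mathbb I_X$ and $\mathbb I_Y$.
They have means $\mu_X$, $\mu_Y$ and continuous covariance functions $r_{XX}$, $r_{XY}$, $r_{YY}$.
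The noise $\varepsilon$ is a centred Gaussian process with continuous covariance,
uncorrelated with $X$ but not necessarily independent of it.
Processes are taken to be measurable and separable.
The kernel $r_{XX}$ has summable eigenvalues $\lambda_1\geq\lambda_2\geq\cdots>0$
and orthonormal eigenfunctions $\phi_1,\phi_2,\ldots$.
Writing $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of any $L_2$ space,
define on $L_2(\mathbb I_X\times\mathbb I_Y)$
$$
	(\Gamma f)(s,t)=\int_{\mathbb I_X}r_{XX}(s,s')f(s',t)\dd s',
	\qquad
	\|f\|_\Gamma^2=\langle f,\Gamma f\rangle.
$$
The model gives $r_{XY}=\Gamma\beta^*$.

This equation is ill-posed, so it is usually solved within a finite-dimensional subspace.
Partial least squares (PLS) uses the Krylov subspace
$$
	\KS_p={\rm span}\{v_1,\ldots,v_p\},
	\qquad
	v_j=\Gamma^j\beta^*=\Gamma^{j-1}r_{XY}.
$$
\citet{DelaigleHall2012} developed this formulation for a scalar response.
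\citet{Zhou2020} extended it to FoFR under the name fAPLS and established its consistency.
Another line of work treats PLS as a conjugate gradient (CG) method
and analyses its random residual polynomials;
see \citet{BlanchardKramer2010} and, for a modified criterion, \citet{BabiiCarrascoTsafack2024}.
Those papers concern scalar responses and Hilbert norms,
and they control the number of components through the data.

Let $\beta_p$ be the orthogonal projection of $\beta^*$ onto $\KS_p$
with respect to $\langle\cdot,\Gamma\cdot\rangle$,
which is an inner product on the range of $\Gamma$.
It is the population version of fAPLS.
Conditions \ref{C1}--\ref{C7} are those of \citet{Zhou2020} and are listed in the Appendix.

\begin{Proposition}\label{prop:bias}
	Under \ref{C1}, $\|\beta_p-\beta^*\|_2\to0$ as $p\to\infty$.
	In particular, $\beta^*$ lies in the closure of $\bigcup_p\KS_p$.
\end{Proposition}

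\begin{Remark}
	The second sentence is \citet[Proposition~1]{Zhou2020}.
	It yields convergence in $\|\cdot\|_\Gamma$ at once,
	but consistency needs convergence in $\|\cdot\|_2$, which takes a further argument.
	This convergence is a known property of CG \citep[see][]{Hanke1995, CarusoMichelangeli2019}.
	We include a direct proof, based on the classical positivity of the zeros of the residual polynomial.
\end{Remark}

Our purpose is to simplify the proof of the main theorem, \citet[Proposition~2]{Zhou2020}.
Section~\ref{sec:method} recalls the estimator, states the results and explains the simplification.
Section~\ref{sec:discussion} records some consequences.
The Appendix contains the assumptions and all proofs.

\section{Method}\label{sec:method}

Put $\bm H=[\langle v_j,v_{k+1}\rangle]_{1\leq j,k\leq p}$ and
$\bm\alpha=[\langle v_1,v_j\rangle]_{1\leq j\leq p}$,
and let $\tau_p$ be the smallest eigenvalue of $\bm H$.
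We write $|\cdot|$ for the Euclidean norm and for the matrix norm it induces.
For every $\bm a\in\mathbb R^p$,
\begin{equation}\label{eq:gram}
	\tau_p|\bm a|^2\leq\bm a^\top\bm H\bm a=\Big\|\sum_{j=1}^pa_jv_j\Big\|_\Gamma^2.
\end{equation}
The normal equations of the projection read
$$
	\beta_p=\sum_{j=1}^pc_jv_j,\qquad\bm H\bm c=\bm\alpha.
$$

Let $(X_i,Y_i)$, $1\leq i\leq n$, be independent copies of $(X,Y)$, with noise $\varepsilon_i$.
Bars denote sample means, and $(f\otimes h)(s,t)=f(s)h(t)$. Set
$$
	\hat r_{XX}=\frac1n\sum_{i=1}^n(X_i-\bar X)\otimes(X_i-\bar X),
	\qquad
	\hat r_{XY}=\frac1n\sum_{i=1}^n(X_i-\bar X)\otimes(Y_i-\bar Y).
$$
Define $\widehat\Gamma$ from $\hat r_{XX}$ as $\Gamma$ was defined from $r_{XX}$.
Let $\hat v_j=\widehat\Gamma^{j-1}\hat r_{XY}$,
and form $\widehat{\bm H}$ and $\hat{\bm\alpha}$ with $\hat v_j$ in place of $v_j$.
The fAPLS estimator is
$$
	\hat\beta_p=\sum_{j=1}^p\hat c_j\hat v_j,\qquad\widehat{\bm H}\hat{\bm c}=\hat{\bm\alpha}.
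$$
For $X_0\sim X$, the regression curve and its prediction are
\begin{align*}
	g(X_0)&=\mu_Y+\int_{\mathbb I_X}(X_0-\mu_X)(s)\beta^*(s,\cdot)\dd s,\\
	\hat g_p(X_0)&=\bar Y+\int_{\mathbb I_X}(X_0-\bar X)(s)\hat\beta_p(s,\cdot)\dd s.
\end{align*}

\subsection{Asymptotic properties}

Let $p=p(n)\to\infty$, and write $\|\cdot\|_\infty$ for the supremum norm.
The next two statements are Propositions~2 and~3 of \citet{Zhou2020}.

\begin{Proposition}\label{prop:beta}
	Under \ref{C1}--\ref{C5}, $\|\hat\beta_p-\beta^*\|_2=o_p(1)$.
	If \ref{C6} replaces \ref{C5} and the paths of $\varepsilon$ are almost surely bounded,
	then $\|\hat\beta_p-\beta^*\|_\infty=o_p(1)$.
\end{Proposition}

\begin{Proposition}\label{prop:g}
	Under \ref{C1}--\ref{C5}, $\|\hat g_p(X_0)-g(X_0)\|_2=o_p(1)$.
	Under \ref{C1}--\ref{C4}, \ref{C6} and \ref{C7}, $\|\hat g_p(X_0)-g(X_0)\|_\infty=o_p(1)$.
\end{Proposition}

\begin{Remark}\label{rem:bounded}
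	\citet[Section~2]{Zhou2020} treats trajectories as smooth,
	but does not list boundedness of the noise among the conditions.
	Stating it loses nothing:
	under \ref{C6}, if the paths of $\varepsilon$ are not almost surely bounded,
	then the uniform conclusion of Proposition~\ref{prop:beta} is false.
\end{Remark}

The only earlier proof of Proposition~\ref{prop:beta} known to us is the original one,
which is modelled on \citet{DelaigleHall2012}.
It bounds $\hat v_j-v_j$ uniformly over $j=O(n^{1/2})$
and expands $\widehat{\bm H}^{-1}$ with a second-order remainder.
Powers of $p$, $\tau_p$ and $\|r_{XX}\|_2$ are carried through every step,
separately for $\|r_{XX}\|_2<1$ and $\|r_{XX}\|_2\geq1$.
The bounds are then reworked for the supremum metric.

From these two papers we keep the comparison of $\hat\beta_p$ with $\beta_p$
and the recursion for $\hat v_j-v_j$.
Two observations replace the rest.
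First, $\tau_p$ decays faster than any exponential in $p$,
while the hypotheses keep it above $n^{-1/4}$.
Hence $M^p=n^{o(1)}$ for every constant $M$, and such factors need not be tracked.
Second, a projection does not increase length, so $|\bm c|=O(\tau_p^{-1/2})$.
The original proof bounds $|\bm c|$ by $\tau_p^{-1}|\bm\alpha|$.
The better bound leaves a spare power of $n$, which absorbs all the untracked factors.

The first observation has classical relatives.
The matrix $\bm H$ is a Hankel moment matrix \citep[Section~5.3]{DelaigleHall2012},
and for compactly supported measures the smallest eigenvalue of such a matrix
decays at least exponentially \citep{WidomWilf1966, BergSzwarc2011}.
Our contribution is to use the decay to shorten the consistency proof.

\section{Conclusion \& discussion}\label{sec:discussion}

The proofs use the growth restrictions in \ref{C3}, \ref{C5} and \ref{C6} only through
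\begin{equation}\label{eq:tau}
	\tau_p\geq n^{-\gamma}\quad\text{for some $\gamma\in(0,1/3)$ and all large $n$}.
\end{equation}
Both consistency results thus hold with this single restriction in their place.
It is weaker, since the original restrictions give \eqref{eq:tau} with $\gamma=1/4$.
The $L_2$ statements do not need \ref{C4},
and uniform consistency of the prediction does not need a uniform law of large numbers for $Y$.

The argument also shows a limitation of hypotheses phrased in terms of $\tau_p$.
Although \ref{C3} admits $p$ of order $n^{1/2}$,
no sequence satisfying \ref{C5} grows even as fast as $\ln n$, whatever the scale of $X$.
A theory of fAPLS with more components needs a different measure of stability.
The stopping rules in the CG literature cited above are natural candidates.

\appendix

\section{Appendix}

The conditions of \citet{Zhou2020} are as follows, with $U_i=X_i-\mu_X$.
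\begin{enumerate}[label=(C\arabic*), itemsep=0pt]
	\item\label{C1}
		$\beta^*=\Gamma w$ for some $w\in L_2(\mathbb I_X\times\mathbb I_Y)$.
	\item\label{C2}
		$\E\|X\|_2^4<\infty$.
	\item\label{C3}
		$p=O(n^{1/2})$.
	\item\label{C4}
		$\mathbb I_X=[0,1]$, and the functions
		$n^{-1/2}\sum_{i=1}^n(U_i\otimes U_i-r_{XX})$ and $n\,\bar U\otimes\bar U$
		are $O_p(1)$ in the norm $\|f\|_{\infty,2}=\sup_s\|f(s,\cdot)\|_2$.
	\item\label{C5}
		Let $\rho=\|r_{XX}\|_2$.
		If $\rho<1$, then $n^{-1}\tau_p^{-4}\to0$.
		If $\rho\geq1$, then
		$n^{-1}\tau_p^{-2}p^4\rho^{4p}\max(1,\tau_p^{-2}p^2\rho^{4p})\to0$
		and $n^{-1}\tau_p^{-3}p^5\rho^{6p}\to0$.
	\item\label{C6}
		\ref{C5} holds with $\rho=\|r_{XX}\|_\infty$, and $\|\beta_p-\beta^*\|_\infty\to0$.
	\item\label{C7}
		$\E\|Y\|_\infty<\infty$.
\end{enumerate}
The original \ref{C1} also has a summability clause, which is automatic by Bessel's inequality.
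The original \ref{C7} also has a covering clause, which we do not use.
Each branch of \ref{C5} or \ref{C6} gives $n\tau_p^4\to\infty$, and hence \eqref{eq:tau} with $\gamma=1/4$.
Every $\beta_p$ is continuous, so \ref{C6} makes $\beta^*$ bounded.

By \ref{C1}, $\beta^*$ is the sum of the orthogonal functions
$b_k=\phi_k\otimes\int\phi_k(s)\beta^*(s,\cdot)\dd s$,
and $\Gamma b_k=\lambda_kb_k$.
Thus, for every real polynomial $q$,
\begin{equation}\label{eq:spectral}
	\|q(\Gamma)\beta^*\|_\Gamma^2=\sum_{k=1}^\infty q(\lambda_k)^2\lambda_k\|b_k\|_2^2.
\end{equation}
We shall twice take $q$ to vanish at the leading eigenvalues.
This is a standard device for CG, also used in the proof of \citet[Proposition~1]{Zhou2020}.

\begin{Lemma}\label{lem:p}
	Under \ref{C1} and \eqref{eq:tau}, $p=o(\ln n)$.
\end{Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:p}]
	Let $q(x)=x\prod_{j<p}(x-\lambda_j)=\sum_{j=1}^pa_jx^j$.
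	Then $|\bm a|\geq a_p=1$.
	Also $q(\lambda_k)=0$ for $k<p$, and $|q(\lambda_k)|\leq\lambda_1\cdots\lambda_p$ for $k\geq p$.
	By \eqref{eq:gram} and \eqref{eq:spectral},
	$$
		n^{-\gamma}\leq\tau_p\leq\|q(\Gamma)\beta^*\|_\Gamma^2
		\leq(\lambda_1\cdots\lambda_p)^2\|\beta^*\|_\Gamma^2.
	$$
	Since $\lambda_j\to0$, the $p$th root of the right-hand side tends to zero.
	So $n^{-\gamma/p}\to0$, which is the claim.
\end{proof}

For $m\in\{2,\infty\}$, let $\|\cdot\|_m$ also denote the induced operator norm, and put
$$
	\delta_m=\|\widehat\Gamma-\Gamma\|_m+\|\hat r_{XY}-r_{XY}\|_m.
$$

\begin{Lemma}\label{lem:cov}
	{\rm(i)} Under \ref{C2}, $\delta_2=O_p(n^{-1/2})$.
	{\rm(ii)} Under \ref{C4}, if $\beta^*$ is bounded and $\varepsilon$ has almost surely bounded paths,
	then $\delta_\infty=O_p(n^{-1/6})$.
\end{Lemma}

This lemma concerns sample covariances only.
Part (ii) fills a gap: the proof of \citet[Lemma~A.2]{Zhou2020} uses the stronger bound
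$\|\hat r_{XY}-r_{XY}\|_\infty=O_p(n^{-1/2})$, which is neither assumed nor derived there.
A reader who grants that bound may skip the proof of (ii) after its first sentence.

For (ii) we use four textbook facts
\citep[Proposition~2.3, Corollary~3.2, Lemma~6.3 and Theorem~4.12]{LedouxTalagrand1991}.
Here the $W_i$ are finitely many independent processes,
and the $\sigma_i$ are independent uniform signs, independent of everything else.
\begin{itemize}[itemsep=0pt]
	\item \emph{L\'evy.} For symmetric $W_i$,
		$\Pr(\max_i\|W_i\|_\infty>x)\leq2\Pr(\|\sum W_i\|_\infty>x)$.
	\item \emph{Fernique.} The supremum norm of an almost surely bounded centred Gaussian process
		has finite moments of all orders.
	\item \emph{Symmetrization.} For centred $W_i$,
		$\E\|\sum W_i\|_\infty\leq2\E\|\sum\sigma_iW_i\|_\infty$.
	\item \emph{Contraction.} For bounded $T\subset\mathbb R^n$ and $\ell$-Lipschitz $\varphi_i$ with $\varphi_i(0)=0$,
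		$\E\sup_{x\in T}|\sum\sigma_i\varphi_i(x_i)|\leq2\ell\E\sup_{x\in T}|\sum\sigma_ix_i|$.
\end{itemize}
They are combined by the usual blocking and truncation arguments of that book.

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
	With $Z_i=U_i\otimes\varepsilon_i$, which is centred, we have
	\begin{align*}
		\hat r_{XX}-r_{XX}&=\frac1n\sum_{i=1}^n(U_i\otimes U_i-r_{XX})-\bar U\otimes\bar U,\\
		\hat r_{XY}-r_{XY}&=(\widehat\Gamma-\Gamma)\beta^*+\bar Z-\bar U\otimes\bar\varepsilon.
	\end{align*}

	(i) By \ref{C2} and $\E\|\varepsilon\|_2^4<\infty$,
	each average here has independent centred summands with finite second moment in $L_2$.
	Each therefore has mean squared norm $O(n^{-1})$.
	Finally, $\|\widehat\Gamma-\Gamma\|_2\leq\|\hat r_{XX}-r_{XX}\|_2$.

	(ii) By \ref{C4},
	$\|\widehat\Gamma-\Gamma\|_\infty\leq\|\hat r_{XX}-r_{XX}\|_{\infty,2}=O_p(n^{-1/2})$.
	The same condition gives $n\|\bar U\|_\infty|\langle\bar U,\phi_1\rangle|=O_p(1)$.
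	As $n^{1/2}\langle\bar U,\phi_1\rangle$ has a nondegenerate normal limit,
	$\|\bar U\|_\infty=O_p(n^{-1/2})$.
	Since $\bar\varepsilon$ has the law of $n^{-1/2}\varepsilon$, only $\bar Z$ remains.

	Let $S_N=\sum_{i\leq N}(U_i-U_i')$, where the $U_i'$ are independent copies of the $U_i$.
	Choose $K$ with $\Pr(\|S_N\|_\infty>K\sqrt N)\leq1/4$ for all $N\geq N_0$.
	L\'evy's inequality for $k\geq N_0$ blocks of length $n$ gives
	$\Pr(\|S_n\|_\infty\leq K\sqrt{kn})^k\geq1/2$,
	so $\Pr(\|S_n\|_\infty>K\sqrt{kn})\leq1/k$ for every $n$.
	Hence $\sup_n\E\|n^{-1/2}S_n\|_\infty^a<\infty$ for $1\leq a<2$.
	Put $F_i=\|U_i\|_\infty+\|\varepsilon_i\|_\infty$.
	Jensen's inequality (to remove the $U_i'$) and Fernique's theorem yield
	$$
		\E F_1^a<\infty\quad(1\leq a<2),
		\qquad
		\E\Big\|\sum_{i=1}^n\sigma_iU_i\Big\|_\infty
		+\E\Big\|\sum_{i=1}^n\sigma_i\varepsilon_i\Big\|_\infty=O(n^{1/2}).
	$$
	Symmetrizing and truncating at a level $L$,
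	$$
		\E\|\bar Z\|_\infty
		\leq\frac2n\E\Big\|\sum_{i=1}^n\sigma_i\bm 1_{\{F_i\leq L\}}Z_i\Big\|_\infty
		+2L^{-1/2}\E\big(F_1^{3/2}\|\varepsilon_1\|_\infty\big).
	$$
	The last expectation is finite by H\"older's inequality.
	In the first term write
	$4Z_i(s,t)=\{U_i(s)+\varepsilon_i(t)\}^2-\{U_i(s)-\varepsilon_i(t)\}^2$.
	Given the data, apply contraction to each square with the $2L$-Lipschitz maps
	$\varphi_i(x)=\bm 1_{\{F_i\leq L\}}\min(x^2,L^2)$.
	This bounds the first term by $O(Ln^{-1/2})$. Take $L=n^{1/3}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
	The error $e=\beta^*-\beta_p$ equals $q(\Gamma)\beta^*$
	for any $q$ minimizing \eqref{eq:spectral} among polynomials of degree at most $p$ with $q(0)=1$.
	Comparison with $\prod_{j\leq p}(1-x/\lambda_j)$ gives
	$\|e\|_\Gamma^2\leq\lambda_{p+1}\|\beta^*\|_2^2\to0$.

	Factor a minimizer as $q(x)=\prod_{j\leq p}(1-z_jx)$ with $z_j\in\mathbb C$.
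	Since $\big|1-|z|x\big|\leq|1-zx|$ for $x\geq0$,
	replacing every $z_j$ by $|z_j|$ gives a minimizer too.
	Expanding the latter shows that $\beta_p=\Gamma(a\beta^*+f)$
	with $a=\sum_j|z_j|\geq0$ and $f\in\KS_p$.
	As $\langle e,\Gamma f\rangle=\langle e,\Gamma\beta_p\rangle=0$,
	we get $\langle e,\beta_p\rangle=a\|e\|_\Gamma^2\geq0$. Therefore
	\[
		\|e\|_2^2\leq\langle e,\beta^*\rangle=\langle e,\Gamma w\rangle
		\leq\|e\|_\Gamma\|w\|_\Gamma\to0.\qedhere
	\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:beta}]
	Take $m=2$ for the first statement and $m=\infty$ for the second.
	Write $A_n\lesssim B_n$ if $A_n=O_p(n^\kappa B_n)$ for every $\kappa>0$.
	By Lemma~\ref{lem:p}, $p\lesssim1$ and $M^p\lesssim1$ for every constant $M\geq1$.

	Let $M=1+\|\Gamma\|_m+\|r_{XY}\|_m$.
	By Lemma~\ref{lem:cov}, $\delta_m\leq1$ with probability tending to one.
	On that event $\|v_j\|_m$ and $\|\hat v_j\|_m$ are at most $M^j$, and the identity
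	$\hat v_{j+1}-v_{j+1}=\widehat\Gamma(\hat v_j-v_j)+(\widehat\Gamma-\Gamma)v_j$
	gives $\|\hat v_j-v_j\|_m\leq jM^{j-1}\delta_m$ by induction. Thus
	\begin{equation}\label{eq:v}
		\max_{j\leq p+1}(\|v_j\|_m+\|\hat v_j\|_m)\lesssim1,
		\qquad
		\max_{j\leq p+1}\|\hat v_j-v_j\|_m\lesssim\delta_m.
	\end{equation}
	The case $m=2$ of \eqref{eq:v} holds under either set of hypotheses.
	With the Cauchy--Schwarz inequality applied to each entry, it gives
	$$
		|\widehat{\bm H}-\bm H|+|\hat{\bm\alpha}-\bm\alpha|\lesssim n^{-1/2}.
	$$
	By \eqref{eq:tau} the left-hand side is $o_p(\tau_p)$.
	So, with probability tending to one,
	$\widehat{\bm H}$ is invertible and $|\widehat{\bm H}^{-1}|\leq2/\tau_p\leq2n^\gamma$.

	Since $\beta_p$ is a projection of $\beta^*$, \eqref{eq:gram} gives
	$\tau_p|\bm c|^2\leq\|\beta_p\|_\Gamma^2\leq\|\beta^*\|_\Gamma^2$,
	so $|\bm c|=O(n^{\gamma/2})$.
	Subtracting the two sets of normal equations,
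	$$
		|\hat{\bm c}-\bm c|
		=\big|\widehat{\bm H}^{-1}\{\hat{\bm\alpha}-\bm\alpha-(\widehat{\bm H}-\bm H)\bm c\}\big|
		\lesssim n^{(3\gamma-1)/2}.
	$$
	Now \eqref{eq:v} and $\delta_m=O_p(n^{-1/6})$ yield
	\begin{align*}
		\|\hat\beta_p-\beta_p\|_m
		&\leq\sum_{j=1}^p\big(|\hat c_j-c_j|\,\|\hat v_j\|_m+|c_j|\,\|\hat v_j-v_j\|_m\big)\\
		&\lesssim n^{(3\gamma-1)/2}+n^{(3\gamma-1)/6}.
	\end{align*}
	Both exponents are negative, so $\|\hat\beta_p-\beta_p\|_m=o_p(1)$.
	Finally $\|\beta_p-\beta^*\|_m\to0$,
	by Proposition~\ref{prop:bias} if $m=2$ and by \ref{C6} if $m=\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:g}]
	Under \ref{C6} and \ref{C7}, the functions $\beta^*$, $\mu_Y$ and (almost surely) $Y$ are bounded,
	and hence so is $\varepsilon$.
	Proposition~\ref{prop:beta} therefore applies in the relevant norm.
	Averaging the model over $i$ gives
	$$
		\hat g_p(X_0)-g(X_0)
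		=\bar\varepsilon+\int_{\mathbb I_X}(X_0-\bar X)(s)(\hat\beta_p-\beta^*)(s,\cdot)\dd s.
	$$
	Its norm is at most $\|\bar\varepsilon\|_m+\|X_0-\bar X\|_2\|\hat\beta_p-\beta^*\|_m$.
	This is $o_p(1)$, because $\bar\varepsilon$ has the law of $n^{-1/2}\varepsilon$
	and $\|X_0-\bar X\|_2=O_p(1)$.
\end{proof}

The consistency proofs are now complete.
It remains to justify the claim that bounded noise is necessary.

\begin{proof}[Proof of Remark~\ref{rem:bounded}]
	Let $V$ be the subspace of those $\bm a\in\mathbb R^n$ for which $\sum_ia_i\varepsilon_i$ is bounded.
	The terms of the Karhunen--Lo\`eve series of each $\varepsilon_i$ are independent and continuous,
	so changing finitely many of them does not change $V$.
	Apply Kolmogorov's zero--one law to the events that $V$ meets a closed rational ball.
	It shows that $V$ is almost surely a fixed subspace.
	The law of $(\varepsilon_1,\ldots,\varepsilon_n)$ is invariant under rotations of $\mathbb R^n$,
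	so $V$ is $\{0\}$ or $\mathbb R^n$.
	If $\varepsilon$ is not almost surely bounded, then $V=\{0\}$.

	For each $s$, the function $\hat\beta_p(s,\cdot)$ is a linear combination of the $Y_i-\mu_Y$.
	These differ from the $\varepsilon_i$ by bounded functions, since $\beta^*$ is bounded.
	So $\hat\beta_p$ is almost surely either zero or unbounded.
	In both cases $\|\hat\beta_p-\beta^*\|_\infty\geq\|\beta^*\|_\infty$,
	which is positive because $\tau_p>0$.

	Conditions \ref{C1}--\ref{C6} do not involve the noise,
	and continuity of its covariance does not exclude this situation.
	An example is $\varepsilon=\sum_{k\geq2}(\ln k)^{-1/4}\zeta_k\psi_k$,
	with independent standard normal $\zeta_k$
	and tent functions $\psi_k$ of height one on disjoint intervals.
	Its covariance series converges uniformly,
	whereas $\limsup_k|\zeta_k|/(2\ln k)^{1/2}=1$ almost surely.
\end{proof}

\end{document}
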